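# What Remains of Inclusion–Exclusion in the Blackwell Partial Information Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Blackwell partial information decomposition assigns a redundancy and a union information to each subset of $n$ sources. These quantities violate the inclusion–exclusion principle, which leaves open what relations they do obey. For every $n$, we determine the closure of the set of values they can take jointly, over finite alphabets of unrestricted size. It is a polyhedral cone, defined by agreement on single sources, nonnegativity, monotonicity, and one family of "gluing" inequalities. We approximate every point of this cone using subspace arrangements indexed by covering graphs. It follows that a spanning-tree bound is the best continuous upper bound on union information in terms of redundancies, and that union information can violate Shearer's inequality by a factor of order $\log n$. We also prove that union information is continuous for any number of sources, with a modulus that must grow linearly in $n$.

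## 1. Introduction

An information measure is useful largely because of the rules it obeys. Inequalities let us bound quantities that are hard to compute, and they show which intuitions about a measure can be trusted. This matters especially for the partial information decomposition (PID) [2], where much of the intuition comes from Venn diagrams.

The PID concerns what sources $X_1,\dots,X_n$ reveal about a target $Y$. Kolchinsky [1] defined the *redundancy* of the sources as the most information carried by a channel that each of them can simulate. Dually, their *union information* is the least information carried by a channel that can simulate each of them. He showed that these measures violate the inclusion–exclusion principle (IEP), and argued that the principle should be given up.

It is natural to ask how much of the IEP can be recovered. Unions of sets obey many weaker laws, such as the Bonferroni inequalities and submodularity. Sums of vector spaces, which Ref. [1] offers as an analogy, still have submodular dimension. In this paper we find every continuous inequality that holds among the redundancies and union informations of subsets of sources, when alphabets are finite but unrestricted.

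In part I (Section 4), we prove a *gluing inequality*. It says that merging two groups of sources saves at least the redundancy between any member of the first and any member of the second. Our main theorem is a converse. Any nonnegative values that obey gluing and monotonicity, and agree on single sources, are attained to arbitrary precision by some joint distribution. In particular, redundancies of three or more sources give no continuous bound on union information beyond those given by single sources and pairs.

In part II (Section 5), we describe the construction behind this theorem. Section 6 uses it to compare union information with entropy. There we also answer the question of multivariate continuity left open in [1, Section 5.5]. We close with a discussion in Section 7. Proofs are in the appendices.

## 2. Notation and Preliminaries

All random variables have finitely many outcomes, and calligraphic letters denote outcome sets. Logarithms are in base 2, $h$ is the binary entropy function, and $\mathrm{TV}$ is total variation distance. We fix $n\ge2$ and write $[n]=\{1,\dots,n\}$. A *system* is a joint distribution of $(Y,X_1,\dots,X_n)$.

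We write $Q\prec_Y Q'$ for the Blackwell order [3]. It means that some channel $\kappa$ satisfies
$$P_{Q|Y}(q|y)=\sum_{q'}\kappa(q|q')P_{Q'|Y}(q'|y)$$
for all $q$ and all $y$ of positive probability. Auxiliary variables such as $Q$ are identified with channels from $Y$.

For a function $f$ on subsets of $[n]$, we write $f(i)$ for $f(\{i\})$ and $f(ij)$ for $f(\{i,j\})$. Thus $f(ii)=f(i)$.

## 3. Background on the Blackwell PID

For nonempty $A\subseteq[n]$, Blackwell redundancy and union information are
$$I_\cap(A)=\sup\{I(Q;Y): Q\prec_Y X_i\ \ \forall i\in A\},$$
$$I_\cup(A)=\inf\{I(Q;Y): X_i\prec_Y Q\ \ \forall i\in A\}.$$
We call the pair of functions $(I_\cap,I_\cup)$ the *profile* of the system. The *synergy* is $\mathrm{Syn}=I(Y;X_1,\dots,X_n)-I_\cup([n])$.

We use four results from Ref. [1].

- **(K1)** $I_\cup(A)$ is the minimum of $I(Y;(\tilde X_i)_{i\in A})$ over joint distributions with $P_{\tilde X_iY}=P_{X_iY}$ for all $i\in A$ (Appendix G there). It therefore equals the measure introduced in [4,5].
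- **(K2)** The supremum defining $I_\cap(A)$ is attained by some $Q$ with at most $\sum_{i\in A}|\mathcal X_i|$ outcomes (Appendix C).
- **(K3)** $I_\cap(A)$ is continuous at any system in which every $P_{Y|X_i}$ has rank $|\mathcal Y|$ (Section 5.5).
- **(K4)** For $i\in A$, we have $I_\cup(A)=I(Y;X_i)$ if and only if $X_j\prec_Y X_i$ for all $j\in A$ (Section 5.3).

## 4. Part I: The Inequalities between Redundancy and Union Information

### 4.1. The Cone of Profiles

Let $r$ and $u$ be real functions on the nonempty subsets of $[n]$. We call $(r,u)$ *admissible* if it has the following properties.

1. *Single sources*: $r(i)=u(i)$ for all $i$.
2. *Monotonicity*: $0\le r(B)\le r(A)$ and $u(A)\le u(B)$ whenever $A\subseteq B$.
3. *Gluing*: for all $i\in A$ and $j\in B$, possibly equal,
$$u(A\cup B)\le u(A)+u(B)-r(ij).\tag{1}$$

Admissible pairs form a rational polyhedral cone. We set $u(\varnothing)=0$, and note that (1) makes $u$ subadditive.

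**Theorem 1.** *The profile of every system is admissible.*

Our main result is that this list is complete.

**Theorem 2.** *Let $(r,u)$ be admissible, $s\ge0$ and $\epsilon>0$. There are finite alphabets, and a nonempty open set of systems on them, such that*
$$|I_\cap(A)-r(A)|<\epsilon,\qquad |I_\cup(A)-u(A)|<\epsilon$$
*for all nonempty $A\subseteq[n]$, and $|\mathrm{Syn}-s|<\epsilon$.*

The closure of the set of profiles is therefore the admissible cone. If a continuous function is nonnegative on all profiles, then it is nonnegative on the whole cone. Because Theorem 2 provides an open set, the same holds for inequalities that are required only of almost all systems, or only of systems with full support.

The closure cannot be omitted. For $n=2$, the pair with $r(1)=r(2)=u(12)=1$ and $r(12)=0$ is admissible. It is not attained, since (K4) would give $X_2\prec_Y X_1$ and hence a redundancy of one bit.

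### 4.2. Inclusion–Exclusion Principle

The IEP expresses the size of a union through the sizes of all the intersections. We can now say how much the redundancies reveal about union information. Define
$$\mathrm{HW}(r)=\sum_i r(i)-\max_T\sum_{ij\in T}r(ij),$$
where $T$ ranges over spanning trees on $[n]$.

**Corollary 3.** *Every system satisfies*
$$\max_i I(Y;X_i)\le I_\cup([n])\le \mathrm{HW}(I_\cap).$$
*Conversely, let $r$ be nonnegative and nonincreasing, and let $\max_i r(i)\le x\le \mathrm{HW}(r)$. Then some sequence of systems has $I_\cap(A)\to r(A)$ for every nonempty $A$ and $I_\cup([n])\to x$.*

For sets, the $2^n-1$ intersection sizes determine the size of the union. Here they determine only an interval, and its endpoints depend only on single sources and pairs.

### 4.3. Relation to Prior Work

The first two admissibility properties appear in Ref. [1]. That paper shows that the IEP fails for the Blackwell measures on the COPY gate. Building on [6], it also shows that the IEP conflicts with natural axioms once there are three sources. Further inconsistency results for lattice-based decompositions are given in [7,8]. For two Gaussian sources, Ref. [9] characterizes when the Blackwell measures satisfy the IEP. To our knowledge, the set of attainable profiles has not been determined before.

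The closest precursor of Theorem 1 is the triangle inequality for unique information of Rauh, Banerjee, Olbrich and Jost [10]. In our notation it reads
$$I_\cup(jk)\le I_\cup(ij)+I_\cup(ik)-I(Y;X_i),$$
and it follows from (1) and monotonicity. Our proof of (1) extends their idea of joining two distributions along a shared marginal.

The expression $\mathrm{HW}$ is the bound of Hunter [11] and Worsley [12] for the probability of a union of events. When all $u(i)$ equal a constant $c$, the case $i=j$ of (1) corresponds to the triangle inequality for $u-c$ in Bryant and Tupper's theory of diversities [13].

## 5. Part II: Systems with a Prescribed Profile

### 5.1. Sources That Observe a Random Subspace

We start with a small example. Let $Y=(a,b,c,d)$ consist of four independent fair bits. Each source picks one of two sets of coordinates uniformly at random, and reports its choice together with the values of those coordinates:
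$$X_1: \{a\}\text{ or }\{b\},\qquad X_2:\{c\}\text{ or }\{d\},$$
$$X_3:\{a,c\}\text{ or }\{b,d\},\qquad X_4:\{a,d\}\text{ or }\{b,c\}.$$

Either of $X_3$ and $X_4$ can simulate both $X_1$ and $X_2$. Hence $\{1,2\}$, $\{1,2,3\}$ and $\{1,2,4\}$ all have union information 2. However, $X_3$ and $X_4$ reveal three coordinates under any coupling, so $I_\cup(\{1,2,3,4\})=3$. Union information is therefore not submodular. The reason is that different groups of sources are coupled in incompatible ways, which is possible because the Blackwell order is not a lattice [14].

To prove Theorem 2, we replace sets of coordinates by subspaces and supply a separate coupling for every group. The main difficulty is to do this without accidentally creating a cheaper coupling for some other group.

### 5.2. Prescribing Union Information

Call an admissible pair *strict* if it is integer-valued and $r(A)<u(i)<u(A)$ whenever $i\in A$ and $|A|\ge2$.

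Given such a pair, define a graph $G$. It has a *source vertex* $i$ for each $i\in[n]$, and two vertices $A^\cap$ and $A^\cup$ for each $A$ with $|A|\ge2$. Both $A^\cap$ and $A^\cup$ are adjacent to every $i\in A$. Assign dimensions
$$d_i=u(i),\qquad d_{A^\cap}=r(A),\qquad d_{A^\cup}=u(A),$$
and let $\Delta=u([n])$ be the largest of them.

A *cover* of $G$ is a graph with a map to $G$ that sends the neighbors of each vertex bijectively onto the neighbors of its image. The image of a vertex is its *type*, and the vertex inherits the dimension of its type. Since $G$ is connected, a finite cover has the same number $M$ of vertices of each type.

**Theorem 4.** *For every strict pair there are a finite cover $\Gamma$ of $G$, a finite field $\mathbb F$, and subspaces $W_v\subseteq\mathbb F^\Delta$ indexed by the vertices of $\Gamma$, such that:*

*(a) $\dim W_v=d_v$, and $W_v\subseteq W_w$ whenever $v,w$ are adjacent and $d_v<d_w$;*

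*(b) for every nonempty $B\subseteq[n]$ and every choice of vertices $x_i$ of type $i$,*
$$\dim\sum_{i\in B}W_{x_i}\ge u(B).$$

The proof first solves the problem on trees, which is where the gluing inequality is used. It then passes to a finite cover that looks locally like a tree. A last cover removes the linear dependencies between distant vertices.

Theorem 4 defines a *linear system*. Fix an integer $t\ge1$, put $\tau=t\log|\mathbb F|$, and let $Y^0$ be a uniformly random linear map $\mathbb F^\Delta\to\mathbb F^t$. For each vertex $b$ of $G$, let
$$Z_b=(v,\,Y^0|_{W_v}),$$
where $v$ is a uniformly random vertex of type $b$, chosen independently of everything else.

**Lemma 5.** *The sources $Z_1,\dots,Z_n$ with target $Y^0$ have $I_\cup(B)=\tau u(B)$ for all nonempty $B$.*

### 5.3. Prescribing Redundancy

In the linear system, $Z_{B^\cap}$ shows that $I_\cap(B)\ge\tau r(B)$. There may be other common garblings that carry more information.

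We remove them by adding rare *test outcomes* to the target. These outcomes force the likelihood functions of any common garbling of the group $B$ into the linear span of those of the channels $Z_{A^\cap}$ with $A\supseteq B$. A rank bound then limits the redundancy to $\tau r(B)+O(1)$. The additive constant disappears after rescaling, and the rare outcomes have a negligible effect on union information. Appendix C gives the details.

### 5.4. Relation to Prior Work

Turning subspaces into random variables is a standard method in the study of entropy inequalities [15]. The covers we use are voltage graphs [16]. The general strategy of replacing a tree-like amalgam by a finite structure is in the spirit of Herwig and Lascar [17] and Otto [18], although we do not use their theorems. The test outcomes exploit the rigidity behind the known discontinuity of $I_\cap$; see [1, Section 5.5] and [19, Example 5].

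## 6. Examples and Comparisons to Entropy

### 6.1. Information Inequalities

When the sources are functions of the target, $I_\cup(A)$ is their joint entropy. The closure of the set of entropy functions obeys non-Shannon inequalities [20] and is not polyhedral for $n\ge4$ [21]. Allowing noisy sources gives a much simpler answer.

**Corollary 6.** *A function $u$ with $u(\varnothing)=0$ is a limit of union information functions if and only if it is nondecreasing and*
$$u(A\cup B)+u(A\cap B)\le u(A)+u(B)\qquad\text{whenever }|A\cap B|\le1.$$

In particular, every polymatroid is such a limit, including those that are not limits of entropy functions.

Call weights $\alpha_A\ge0$ a *fractional cover* if $\sum_{A\ni i}\alpha_A\ge1$ for all $i$. Set size, dimension and entropy all obey Shearer's inequality $f([n])\le\sum_A\alpha_Af(A)$ [22]. Union information obeys it only up to a logarithmic factor.

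**Corollary 7.** *Every system and every fractional cover satisfy*
$$I_\cup([n])\le(1+\ln n)\sum_A\alpha_AI_\cup(A).$$
*For $n=2^k-1$ with $k\ge2$, some system and fractional cover satisfy*
$$I_\cup([n])>\frac{k+1}{4}\sum_A\alpha_AI_\cup(A).$$

### 6.2. Continuity of Union Information

For two sources, union information changes by $O(\epsilon\log|\mathcal Y|)$ under a perturbation of size $\epsilon$, up to an alphabet-independent term that vanishes with $\epsilon$ [23]. Ref. [1] left continuity for more sources open. Continuity follows from a short coupling argument. Our construction shows that the resulting dependence on $n$ is necessary.

**Theorem 8.** *Let $I_\cup$ and $I_\cup'$ be the union informations of all $n$ sources in two systems $P$ and $P'$ on the same alphabets.*

*(a) If $\mathrm{TV}(P,P')\le\epsilon$ and $\delta=(2n+1)\epsilon\le1/2$, then*
$$|I_\cup-I_\cup'|\le\delta\log|\mathcal Y|+2h(\delta).$$

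*(b) For $n\ge3$ and $0<\epsilon\le1/n$, there are pairs with $\mathrm{TV}(P,P')=\epsilon$ and arbitrarily large $|\mathcal Y|$ such that*
$$I_\cup-I'_\cup\ge\frac{n\epsilon}{3}\log|\mathcal Y|.$$

A perturbation of size $1/n$ can therefore change union information by a third of $\log|\mathcal Y|$. The corresponding bound for $I(Y;X_1,\dots,X_n)$ has no factor of $n$.

## 7. Discussion and Future Work

We have shown that, over unrestricted finite alphabets and up to closure, the gluing inequality is all that can be added to the elementary properties of Blackwell redundancy and union information. The two definitions are dual, but the resulting constraints are not. Large redundancy limits union information, whereas the union informations give no positive continuous lower bound on the redundancy of two or more sources.

Several questions remain. Our alphabets are very large, and for a fixed target alphabet there are further constraints. We have not determined which points of the cone are attained exactly. Finally, we included the joint mutual information only for the full set of sources. It would be interesting to describe the region obtained by including it for every subset.

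## Appendix A. Proof of Theorem 1

The first two properties follow from the definitions and the data processing inequality.

For gluing, let $R\prec_Y X_i$ and $R\prec_Y X_j$. Let $Q_1$ dominate every source in $A$, and let $Q_2$ dominate every source in $B$. By transitivity, $R\prec_Y Q_k$ for $k=1,2$. So there are joint distributions of $(Y,Q_k,R)$, with the same $(Y,R)$ marginal, in which $Y-Q_k-R$ is a Markov chain. Join them so that $Q_1$ and $Q_2$ are conditionally independent given $(Y,R)$.

The variable $Q=(Q_1,Q_2,R)$ dominates every source in $A\cup B$. Conditional independence, followed by the two Markov chains, gives
$$I(Y;Q)\le I(Y;R)+I(Y;Q_1|R)+I(Y;Q_2|R)=I(Y;Q_1)+I(Y;Q_2)-I(Y;R).$$
Optimizing over $Q_1$, $Q_2$ and $R$ proves (1). ∎

## Appendix B. Proof of Theorem 4

Let $\mathbb K$ be the algebraic closure of $\mathbb F_2$. A *placement* of a graph with a homomorphism to $G$ is an assignment of subspaces of some vector space to its vertices that satisfies condition (a).

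### B.1. Trees

Consider a finite rooted tree with a homomorphism to $G$, in which some vertices are *marked*. Working from the leaves, define
$$m_w=\min\{a_w,\ c_w+(d_w-d_v)^+\}\quad\text{for each child $w$ of $v$},\qquad c_v=\sum_w m_w,$$
$$a_v=\begin{cases}c_v+d_v&\text{if $v$ is marked,}\\ \min\{\sum_w a_w,\ c_v+d_v\}&\text{otherwise.}\end{cases}$$
Here sums run over the children of $v$, and $x^+=\max\{x,0\}$.

**Lemma 9.** *The subtree rooted at $v$ has a placement $(V_x)$ over $\mathbb K$ in which the span $S_v$ of the marked subspaces satisfies $\dim S_v=a_v$ and $\dim\big((S_v+V_v)/V_v\big)=c_v$.*

*Proof.* By induction, take such a placement for each child $w$, in its own ambient space $U_w$. Then $\dim(S_w\cap V_w)=a_w-c_w$. Choose $E_w\subseteq V_w$ of dimension $\min\{d_v,d_w\}$ that meets $S_w\cap V_w$ in the least possible dimension. That dimension is
$$p_w=\big(a_w-c_w-(d_w-d_v)^+\big)^+=a_w-m_w.$$

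Put $V_v=\mathbb K^{d_v}$. Choose injections $\iota_w:E_w\to V_v$ so that the spaces $\iota_w(S_w\cap E_w)$ together span dimension $\min\{d_v,\sum_wp_w\}$. For example, send them to cyclically consecutive blocks of basis vectors. Write $U_w=E_w\oplus C_w$, and embed $U_w$ in $V_v\oplus\bigoplus_wC_w$ by $\iota_w\oplus\mathrm{id}$. This gives a placement.

Let $S'=\sum_wS_w$. Its image modulo $V_v$ is a direct sum of dimension $\sum_w(a_w-p_w)=c_v$. Moreover, $S'\cap V_v=\sum_w\iota_w(S_w\cap E_w)$. Therefore
$$\dim S'=c_v+\min\Big\{d_v,\sum_wp_w\Big\}=\min\Big\{c_v+d_v,\sum_wa_w\Big\}.$$
Finally, $S_v=S'+V_v$ if $v$ is marked, and $S_v=S'$ otherwise. ∎

**Lemma 10.** *(i) If the marked vertices are source vertices, with set of types $B$, then some placement of the tree gives them a span of dimension at least $u(B)$.*

*(ii) A path with at least $3\Delta$ edges has a placement in which the two end subspaces intersect trivially.*

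*Proof.* (i) Say that a set $A\subseteq[n]$ lies *above* a vertex

- of type $i$ if $i\in A$;
- of type $C^\cup$ if $C\subseteq A$;
- of type $C^\cap$ if $A\cap C\ne\varnothing$.

Supersets of $A$ then also lie above that vertex.

If $A$ lies above $v$ and $w$ is adjacent to $v$, then some $A'\supseteq A$ lies above $w$ and satisfies
$$u(A')\le u(A)+(d_w-d_v)^+.\tag{2}$$
Indeed, if $d_w<d_v$, take $A'=A$. If $v$ has type $i$ and $w$ has type $C^\cup$, take $A'=A\cup C$ and apply (1) with $j=i$. If $v$ has type $C^\cap$ and $w$ has type $j$, take $A'=A\cup\{j\}$, pick $i\in A\cap C$, and apply (1) together with $r(ij)\ge r(C)$.

Let $B_v$ be the set of marked types in the subtree rooted at $v$. We prove by induction that
$$u(B_v)\le a_v,\qquad\text{and}\qquad u(A\cup B_v)\le u(A)+c_v\ \text{ for all $A$ above $v$}.\tag{3}$$

For a child $w$ and any $A$ above $v$, we have
$$u(A\cup B_w)\le u(A)+m_w.\tag{4}$$
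For the first term in the minimum defining $m_w$, this follows from subadditivity and $u(B_w)\le a_w$. For the second, it follows from $u(A\cup B_w)\le u(A'\cup B_w)\le u(A')+c_w$ and (2).

Applying (4) to the children one after another gives the second claim of (3). Marking $v$ changes nothing here, because its type already belongs to $A$.

For the first claim, subadditivity gives $u(B_v)\le\sum_wa_w$ when $v$ is unmarked. It remains to show that $u(B_v)\le c_v+d_v$. If $v$ has type $i$ or $C^\cup$, apply the second claim with $A=\{i\}$ or $A=C$.

Now suppose that $v$ has type $C^\cap$, so that it is unmarked. If $m_w=a_w$ for all children, then $c_v=\sum_wa_w\ge u(B_v)$. Otherwise some child $w$, of type $j\in C$, satisfies
$$d_v+m_w=d_w+c_w\ge u(B_w\cup\{j\}).$$
The set $B_w\cup\{j\}$ lies above $v$. Adding the other children by (4) gives $u(B_v)\le d_v+c_v$. This proves (3), and Lemma 9 completes part (i).

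(ii) Let the path be $v_0,\dots,v_\ell$. Root it at $v_\ell$ and mark only $v_0$. By Lemma 9, every $a_{v_k}$ equals $d_{v_0}$. The recursion then gives
$$c_{v_\ell}=\min\Big\{d_{v_0},\ \sum_{k<\ell}(d_{v_k}-d_{v_{k+1}})^+\Big\}.$$
By strictness, the dimension changes by at least 1 along each edge, while its net change is at most $\Delta$. The sum is therefore at least $(\ell-\Delta)/2\ge\Delta$. Hence $c_{v_\ell}=d_{v_0}$, which means that $V_{v_0}\cap V_{v_\ell}=0$. ∎

### B.2. A Finite Placement That Is Locally Correct

Let $\Lambda$ be a finite connected graph with a base vertex $o$. Form the graph on pairs $(v,z)$, where $v$ is a vertex and $z\in\mathbb F_2^{E(\Lambda)}$, by joining $(v,z)$ to $(w,z+1_e)$ for every edge $e=vw$. Let $\widehat\Lambda$ be the component of $(o,0)$. It is a cover of $\Lambda$.

A cycle in $\widehat\Lambda$ projects to a closed non-backtracking walk that uses every edge an even number of times. The edges it uses contain a cycle, so the girth of $\widehat\Lambda$ is at least twice that of $\Lambda$. Put $L=3\Delta\,2^n$. By iterating, we obtain a finite connected cover $G_1$ of $G$ with girth greater than $nL$.

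Let $D=\Delta|V(G_1)|$, and regard $\mathbb K^d$ as the span of the first $d$ basis vectors of $\mathbb K^D$. To each edge $e=vw$ of $G_1$ with $d_v<d_w$, assign a matrix $g_e\in GL_D(\mathbb K)$ with $g_e\mathbb K^{d_v}\subseteq\mathbb K^{d_w}$. These assignments form a nonempty Zariski-open subset $\Omega$ of a vector space.

On a subtree of $G_1$, the equations $\gamma_v=\gamma_wg_e$ determine invertible matrices $\gamma_v$ up to a common left factor. They give a placement $V_v=\gamma_v\mathbb K^{d_v}$. Every placement of the subtree over $\mathbb K$ arises in this way: embed its span in $\mathbb K^D$, choose $\gamma_v$ with $\gamma_v\mathbb K^{d_v}=V_v$, and set $g_e=\gamma_w^{-1}\gamma_v$.

Consider the following requirements.

- **(L1)** In every subtree, any set of source vertices with set of types $B$ spans dimension at least $u(B)$.
- **(L2)** On every path with at least $3\Delta$ edges, the end subspaces intersect trivially.

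These are finitely many lower bounds on ranks, so each defines a Zariski-open subset of $\Omega$. Each such subset is nonempty by Lemma 10. Since $\mathbb K$ is infinite, they have a common point $(g_e)$. Its entries lie in a finite subfield $\mathbb F$.

Let $G_2$ be a component of the graph on $V(G_1)\times GL_D(\mathbb F)$ that joins $(w,\gamma)$ to $(v,\gamma g_e)$ for each edge $e=vw$ as above. It is a finite cover of $G_1$, and
$$V_{(v,\gamma)}=\gamma\,\mathbb F^{d_v}$$
is a placement of $G_2$ in $V=\mathbb F^D$. By the girth bound, a subtree of $G_2$ with at most $nL$ edges projects injectively into $G_1$. So (L1) and (L2) hold for all such subtrees of $G_2$.

### B.3. Removing Distant Dependencies

For an edge $e$ of $G_2$, let $V_e$ be the smaller of its two subspaces, and let $\pi_e:V\to V/V_e$ be the quotient map. Take $\Gamma=\widehat{G_2}$, and define
$$W_{(v,z)}=\big\{\big(\xi,\ (z_e\pi_e\xi)_e\big):\xi\in V_v\big\}\ \subseteq\ V\oplus\bigoplus_eV/V_e .$$
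This space has dimension $d_v$. Crossing an edge $e$ changes only $z_e$, and $\pi_e$ vanishes on $V_e$. Hence (a) holds.

To prove (b), let $x_i=(v_i,z^i)$ have type $i$ for each $i\in B$. A linear relation among the spaces $W_{x_i}$ is a tuple of vectors $\xi_i\in V_{v_i}$ such that
$$\sum_i\xi_i=0\qquad\text{and}\qquad F_e:=\sum_iz_e^i\,\xi_i\in V_e\quad\text{for every edge }e.$$
Each $x_i$ is joined to $(o,0)$ by a walk, so $\sum_{e\ni v}z^i_e=1_{v=v_i}+1_{v=o}$ in $\mathbb F_2$. Therefore
$$\sum_{e\ni v}F_e=\sum_{i:\,v_i=v}\xi_i\qquad\text{for every vertex $v$ of $G_2$}.$$
Let $\Sigma$ be the spanning subgraph of $G_2$ whose edges are those with $F_e\ne0$. Summing the last identity over a component $K$ of $\Sigma$, in characteristic 2, gives
$$\sum_{i:\,v_i\in K}\xi_i=0.\tag{5}$$

We claim that $\Sigma$ contains no path with $L$ edges. Suppose it does, and consider the edges in positions $1+3\Delta k$ for $0\le k<2^n$. Each carries a nonzero subset sum of the $\xi_i$, and there are fewer than $2^n$ such sums. So two of these edges carry the same nonzero vector. This vector lies in the subspaces at both of their initial endpoints. Those endpoints are joined by a subpath with between $3\Delta$ and $L$ edges, which contradicts (L2).

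Partition $B$ into *clusters*, namely the classes of the equivalence relation generated by $\mathrm{dist}_{G_2}(v_i,v_j)<L$. This partition does not depend on $(\xi_i)$. By the claim and (5), every relation satisfies $\sum_{i\in C}\xi_i=0$ for each cluster $C$.

The space of relations among the $W_{x_i}$ is thus contained in the direct sum, over clusters, of the spaces of relations among $(V_{v_i})_{i\in C}$. Counting dimensions gives
$$\dim\sum_{i\in B}W_{x_i}\ \ge\ \sum_C\dim\sum_{i\in C}V_{v_i}\ \ge\ \sum_Cu(C)\ \ge\ u(B).$$
The second inequality is (L1), since the vertices of each cluster lie in a subtree with at most $nL$ edges. The third is subadditivity.

It remains to reduce the ambient dimension. Extend scalars to $\mathbb K$. A generic linear map to $\mathbb K^\Delta$ sends each of the finitely many sums $S$ of our subspaces to a space of dimension $\min\{\Delta,\dim S\}$. Such a map preserves (a) and (b). Enlarging $\mathbb F$ to contain its entries completes the proof. ∎

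## Appendix C. Proof of Theorem 2

### C.1. Two Lemmas

The variable $Z_b$ has $M2^{\tau d_b}$ outcomes, and $I(Z_b;Y^0)=\tau d_b$. Suppose $b,b'$ are adjacent and $d_b<d_{b'}$. Then a deterministic function converts the channel $Z_{b'}$ into $Z_b$: move to the unique neighbor of type $b$ and restrict the linear map.

*Proof of Lemma 5.* The upper bound is achieved by $Z_{B^\cup}$, or by $Z_i$ if $B=\{i\}$.

For the lower bound, take any coupling as in (K1). Almost surely $\tilde Z_i=(x_i,Y^0|_{W_{x_i}})$ for some vertex $x_i$ of type $i$. By Theorem 4(b), the tuple $(\tilde Z_i)_{i\in B}$ determines $Y^0$ on a subspace of dimension at least $u(B)$. The conditional entropy of $Y^0$ is therefore at most $\tau(\Delta-u(B))$, while $H(Y^0)=\tau\Delta$. ∎

The next fact is known. We include the usual maximal-volume argument (compare [24]).

**Lemma 11.** *If the matrix $P_{Q|Y}$ has rank $k$, then $I(Q;Y)\le\log k$.*

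*Proof.* Among the distributions $P_{Q|Y=y}$, choose $k$ that span a parallelepiped of maximal volume, and let $\bar p$ be their average. By Cramer's rule, every $P_{Q|Y=y}$ is a linear combination of them with coefficients in $[-1,1]$. Hence $P_{Q|Y=y}\le k\bar p$ entrywise, and
$$I(Q;Y)\le\max_yD_{\mathrm{KL}}(P_{Q|Y=y}\|\bar p)\le\log k.\qquad∎$$

### C.2. Test Outcomes

Rational points are dense in the admissible cone. The pair $u_0(A)=|A|$, $r_0(A)=1_{|A|=1}$ is admissible, and adding a small positive multiple of it gives the inequalities required for strictness. It therefore suffices to approximate $(r,u)/N$, where $(r,u)$ is strict and $N$ is a positive integer.

Take the linear system of $(r,u)$. For $|A|\ge2$, write $R_A=Z_{A^\cap}$. For $i\in A$, let $\phi_{A,i}:\mathcal Z_i\to\mathcal R_A$ be the function that converts $Z_i$ into $R_A$.

The new target $Y$ takes values in the disjoint union of $\mathcal Y^0$, a blank symbol $\bot$, all the sets $\mathcal R_A$, and all the sets $\mathcal Z_i$. The sources are conditionally independent given $Y=y$, with the following distributions.

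- If $y\in\mathcal Y^0$, then $X_j$ is distributed as $Z_j$ given $Y^0=y$.
- If $y=\bot$, then $X_j=\bot$.
- If $y=\rho\in\mathcal R_A$, then $X_j=\rho$ for $j\in A$, and $X_j=\bot$ for $j\notin A$.
- If $y=x\in\mathcal Z_i$, then $X_i=x$ with probability $2^{-n}$. For $j\ne i$, we have $X_j=\phi_{A,i}(x)$ with probability $2^{-n}$ for each $A\supseteq\{i,j\}$. All remaining probability goes to $\bot$.

The last two kinds are the test outcomes. Give $\mathcal Y^0$ total probability $\lambda=1/(N\tau)$, spread uniformly. Give the test outcomes positive probabilities with total $\eta\le1/(t\log|\mathcal Y|)$. Give the remaining probability to $\bot$. We let $t\to\infty$ with $\Gamma$ and $\mathbb F$ fixed.

For a channel $Q$ from $Y$, let $I^0(Q)$ be its mutual information with the target conditional on $Y\in\mathcal Y^0$. Let $J$ indicate whether $Y$ is in $\mathcal Y^0$, is blank, or is a test outcome. The chain rule gives
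$$0\le I(Q;Y)-\lambda I^0(Q)\le H(J)+\eta\log|\mathcal Y|=o(1),\tag{6}$$
uniformly in $Q$.

*Union information.* If $Q$ dominates the sources in $B$, then it still does so when restricted to $\mathcal Y^0$. Lemma 5 gives $I^0(Q)\ge\tau u(B)$. Equality holds for the channel that is optimal on $\mathcal Y^0$ and reveals $y$ elsewhere. By (6), $I_\cup(B)\to u(B)/N$. This also settles redundancy for single sources.

*Lower bound on redundancy.* Let $|B|\ge2$ and $j\in B$. Process $X_j$ by applying $\phi_{B,j}$ on $\mathcal Z_j$, keeping the symbols in $\mathcal R_B$, and sending all other symbols to $\bot$. The resulting channel behaves as follows.

- On $\mathcal Y^0$ it is $R_B$.
- On $\rho\in\mathcal R_B$ it outputs $\rho$.
- On $x\in\mathcal Z_i$ with $i\in B$ it outputs $\phi_{B,i}(x)$ with probability $2^{-n}$, and $\bot$ otherwise.
- On every other target outcome it outputs $\bot$.

This channel does not depend on $j$, so it is a common garbling. By (6), $I_\cap(B)\ge\lambda\tau r(B)=r(B)/N$.

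*Upper bound on redundancy.* Suppose $Q$ is obtained from each $X_j$, $j\in B$, through a channel $\kappa_j$. Fix an outcome $q$, and put
$$\ell(y)=P_{Q|Y}(q|y)-P_{Q|Y}(q|\bot),\qquad f_j(x)=\kappa_j(q|x)-P_{Q|Y}(q|\bot).$$
Then $\ell(y)=\mathbb E[f_j(X_j)\mid Y=y]$ for every $j\in B$.

The outcome $y=\bot$ gives $f_j(\bot)=0$. An outcome $\rho\in\mathcal R_A$ gives $f_j(\rho)=\ell(\rho)$ for $j\in A\cap B$. If $B\not\subseteq A$, it also gives $\ell(\rho)=0$, by using a source in $B\setminus A$.

Now fix distinct $i,j\in B$. Evaluating $\ell$ at the test outcome $x\in\mathcal Z_i$ through both sources gives
$$f_i(x)=\sum_{A\supseteq\{i,j\}}f_j(\phi_{A,i}(x))=\sum_{A\supseteq B}\ell(\phi_{A,i}(x)).$$
Hence, for $y\in\mathcal Y^0$,
$$P_{Q|Y}(q|y)=P_{Q|Y}(q|\bot)+\sum_{A\supseteq B}\ \sum_{\rho\in\mathcal R_A}\ell(\rho)\,P_{R_A|Y^0}(\rho|y).$$
The functions $P_{R_B|Y^0}(\rho|\cdot)$ sum to the constant 1. So the restriction of $P_{Q|Y}$ to $\mathcal Y^0$ has rank at most
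$$\sum_{A\supseteq B}|\mathcal R_A|\le2^nM2^{\tau r(B)},$$
where we used the monotonicity of $r$. By Lemma 11 and (6),
$$I_\cap(B)\le\lambda\big(\tau r(B)+n+\log M\big)+o(1)=r(B)/N+o(1).$$

### C.3. Synergy and Openness

Applying (6) with $Q=Y$ gives $H(Y)\to\Delta/N$. This is also the limit of $I_\cup([n])$, so the synergy tends to 0.

Append to the target an independent variable $Y'$ that has entropy $s$ and takes values in a finite cyclic group. Append to the sources uniformly random additive shares of $Y'$. This raises the joint mutual information by $s$.

The profile is unchanged. Each share alone is independent noise, so each new source is Blackwell equivalent to the old one, and its garblings depend only on $Y$. A channel that dominates sources relative to $(Y,Y')$ also dominates them relative to $Y$, and carries no more information about $Y$ than about $(Y,Y')$. Conversely, a dominating channel from $Y$ remains feasible for $(Y,Y')$ and carries the same information.

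It remains to obtain an open set. Rename the target $Y$. With probability $\theta$, independently of everything else, replace every source by a copy of $Y$ written in new symbols. As $\theta\to0$, union information and synergy converge to their original values by Theorem 8(a), which is proved independently below.

Redundancy also converges. Modifying an optimal common garbling in the same way shows that redundancy does not decrease. In the other direction, (K2) provides optimal garbling channels on a fixed alphabet. They have convergent subsequences as $\theta\to0$, and their limits are feasible at $\theta=0$.

For $\theta>0$, every $P_{Y|X_i}$ has rank $|\mathcal Y|$. By (K3) and Theorem 8(a), the profile and the synergy are continuous there. For small $\theta$, the required inequalities therefore hold on a neighborhood. ∎

## Appendix D. Miscellaneous Derivations

*Proof of Corollary 3.* The lower bound is monotonicity. The upper bound follows from (1) by growing a spanning tree one leaf at a time.

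For the converse, Theorem 2 and convexity reduce the problem to finding admissible pairs at the two endpoints. For the lower endpoint take $u_-(A)=\max_{i\in A}r(i)$. Gluing holds because $r(ij)\le\min\{u_-(A),u_-(B)\}$.

For the upper endpoint, define the cost of a tree on a subset of $[n]$ as the sum of $r$ over its vertices minus the sum of $r$ over its edges. Let $u_+(A)$ be the least cost of a tree whose vertex set contains $A$. Once a tree is rooted, its cost is the value of $r$ at the root plus a nonnegative term $r(k)-r(kp)$ for each vertex $k$ with parent $p$. Hence $u_+(i)=r(i)$. Also $u_+$ is nondecreasing, and $u_+([n])=\mathrm{HW}(r)$.

To check gluing, take optimal trees $T_A$ and $T_B$. Root $T_B$ at $j$, and declare $i$ to be the parent of $j$. Going down from the root, attach to its parent each vertex of $T_B$ that is not already in $T_A$. The result is a tree containing $A\cup B$. The skipped terms are nonnegative, so its cost is at most $u_+(A)+u_+(B)-r(ij)$. ∎

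*Proof of Corollary 6.* Necessity follows from Theorem 1. For sufficiency, put $r(i)=u(i)$, and $r(A)=0$ for $|A|\ge2$. When $i=j$, (1) follows from monotonicity and the hypothesis applied to $A$ and $(B\setminus A)\cup\{i\}$. When $i\ne j$, use $A$ and $B\setminus A$. Now apply Theorem 2. ∎

*Proof of Corollary 7.* Chvátal's theorem [25] states that, for nonnegative set costs, some integral cover costs at most $1+\ln n$ times any fractional cover. Together with subadditivity, this gives the upper bound.

For the example, identify $[n]$ with the nonzero vectors of $\mathbb F_2^k$. For $a\ne0$, let $\Pi_a=\{x:a\cdot x=1\}$. Put $u(i)=1$. For $|A|\ge2$, let $u(A)$ be one plus the least number of sets $\Pi_a$ that cover $A$. Covering numbers are monotone and subadditive, and any two points lie in a common $\Pi_a$. So $u$ satisfies the conditions of Corollary 6.

A family of sets $\Pi_a$ covers $[n]$ exactly when the vectors $a$ span $\mathbb F_2^k$. Hence $u([n])=k+1$, while $u(\Pi_a)=2$. Giving each $\Pi_a$ weight $2^{1-k}$ defines a fractional cover of cost less than 4. Any system that approximates $u$ closely enough has the stated property. ∎

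*Proof of Theorem 8.* (a) Let $(Y,\tilde X)$ be an optimal coupling for $P$ in (K1). Draw $Y'$ from $Y$ alone, using a maximal coupling of $P_Y$ and $P'_Y$. Given $(Y,Y')=(y,y')$, draw each $\tilde X_i'$ from $\tilde X_i$ using a maximal coupling of $P_{X_i|Y=y}$ and $P'_{X_i|Y=y'}$. Then $(Y',\tilde X')$ is feasible for $P'$.

Define conditional distributions arbitrarily at outcomes of probability zero. The triangle inequality gives
$$\sum_yP_Y(y)\,\mathrm{TV}(P_{X_i|Y=y},P'_{X_i|Y=y})\le\mathrm{TV}(P_{X_iY},P'_{X_iY})+\mathrm{TV}(P_Y,P'_Y)\le2\epsilon.$$
So the two tuples differ with probability at most $\epsilon+2n\epsilon=\delta$.

Conditioning on whether they differ changes each mutual information by at most $h(\delta)$. The two conditional terms are equal when the tuples agree, and lie in $[0,\log|\mathcal Y|]$ when they do not. Therefore $I_\cup'\le I_\cup+\delta\log|\mathcal Y|+2h(\delta)$. The reverse inequality follows by symmetry.

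(b) Put $u(A)=\min\{|A|,2\}$ for $A\ne[n]$, and $u([n])=3$. Put $r(i)=1$, and $r(A)=0$ for $|A|\ge2$. For $n\ge3$, the function $u$ satisfies the conditions of Corollary 6, so this pair is admissible. It is also strict. Let $P$ be its linear system. By Lemma 5,
$$I_\cup=3\tau=\log|\mathcal Y|.$$

Obtain $P'$ by replacing all sources with a new symbol $\bot$ with probability $\epsilon$, independently of everything else. Then $\mathrm{TV}(P,P')=\epsilon$.

Let $K$ be independent of the target, equal to each $i\in[n]$ with probability $\epsilon$, and equal to 0 otherwise. Put
$$Q=\big(K,\ Z_{([n]\setminus\{K\})^\cup}\big).$$
From $Q$ we can simulate source $i$ of $P'$, by outputting $\bot$ when $K=i$ and simulating $Z_i$ otherwise. Hence
$$I'_\cup\le I(Q;Y^0)=(1-n\epsilon)\,3\tau+n\epsilon\,2\tau=I_\cup-\frac{n\epsilon}{3}\log|\mathcal Y|.$$
Since $t$ is arbitrary, $|\mathcal Y|$ can be made arbitrarily large. ∎
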